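# Sequential Coding with Partial Views: Joint-Coding Optimality and the Price of Hidden Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

At small distortion, encoders that each observe one clique of a positive Markov source can match joint coding. For Gaussian sources, encoders that observe only pairs of frames already suffice. We ask whether the frames of a clique must in general be observed together, and what is lost when they are not. We allow arbitrary blocklength and arbitrarily many rounds, with every message available to every encoder. For positive finite-alphabet sources, we prove that joint coding is matched at small distortion if and only if the source factorizes over the encoders' views. Otherwise the rate loss at Hamming distortion $D$ is $\Theta(D^m)$, where $m$ is the size of the smallest interaction contained in no view. For smooth densities under mean squared error, the loss is $\frac12D^m\sum_S\mathbb E[(\partial_S\log p)^2]+o(D^m)$, summed over the unseen sets of size $m$. In particular, pairwise encoders lose order $D^3$ on Markov sources whose interactions are not pairwise. The converses rest on a lower bound for relative entropy, obtained by complex interpolation from the box norm, that is additive over the letters of a block.

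## 1 Introduction

A sequential video encoder works on a few frames at a time, whereas a joint encoder has the whole sequence. Ma and Ishwar (2011) showed that for Gauss-Markov sources this restriction can cost nothing. Cai, Chen and Khisti (2026) extended the result to positive finite-alphabet Markov sources by assigning one encoder to each clique of the Markov network. For Gaussian sources they reduced the cliques to pairs of frames, and they listed similarly simple non-Gaussian constructions as a direction for future work.

These are sufficiency results. They leave open *whether frames that interact must be observed by a common encoder*. An encoder that observes two frames also reads the earlier messages, and at small distortion these can reveal a third frame almost perfectly. Long blocks and many rounds might plausibly remove the remaining loss.

The usual converse does not apply here. When some pair of frames is never observed together, one can condition on the other frames and use a two-terminal bound (Xie et al., 2019). When every pair is observed, there is no such reduction. Three frames with pairwise encoders already form the number-on-the-forehead model of communication complexity.

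We answer the question for every family of views. Our contributions are the following.

1. For positive finite-alphabet sources, we prove an operational counterpart of the Hammersley-Clifford theorem: joint-coding optimality at small distortion is equivalent to factorization over the views.
2. When factorization fails, we determine the order of the loss under Hamming distortion. For smooth sources under mean squared error (MSE), we determine both the order and the leading constant. The lower bounds hold for all blocklengths and all numbers of rounds. The upper bounds use at most three passes.
3. For $K$-order Markov sources, we show that the upper bounds are attained with delay $K$. Encoders that observe $k\le K$ frames at a time lose order $D^{k+1}$, unless the source factorizes over their views.

## 2 Preliminaries

### 2.1 Joint coding

Let $\mathbf X=(X_1,\dots,X_L)$ be an $L$-frame source with mass function or density $p$. A block $\mathbf X^n=(\mathbf X(t))_{t=1}^n$ consists of $n$ independent copies, which may be thought of as pixels. Logarithms are natural, and $H$ denotes entropy or differential entropy.

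**Definition 2.1 (Source classes).**

- A *positive finite source* has alphabet sizes $2\le q_\ell<\infty$ and $p>0$. Its distortion measures satisfy $d_\ell(x,x)=0<d_\ell(x,y)<\infty$ for $x\ne y$.
- A *smooth source* has a positive $C^\infty$ density on $\mathbb R^L$ with finite second moments, and each derivative of $\log p$ of order at least two is bounded. Its distortion measure is MSE.

Smooth sources include nondegenerate Gaussian vectors and linear autoregressions with logistic innovations.

The joint-coding (JC) rate-distortion function $R^{\rm JC}(\mathbf D)$ is the infimum of $I(\mathbf X;\mathbf Y)$ subject to $\mathbb E\,d_\ell(X_\ell,Y_\ell)\le D_\ell$ for all $\ell$. A scalar argument $D$ stands for $\mathbf D=(D,\dots,D)$.

A *reference channel* is a backward channel of the form
$$T_\ell(x|y)=\exp\big(-s_\ell d_\ell(x,y)-b_\ell(x)\big),\qquad s_\ell\ge0 .$$
Given one for each frame, define
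$$\nu_{\mathbf y}(\mathbf x)=\prod_\ell T_\ell(x_\ell|y_\ell),\qquad R^{\rm SLB}(\mathbf D)=H(\mathbf X)-\sum_\ell\big(s_\ell D_\ell+\mathbb E\,b_\ell(X_\ell)\big).$$
The Shannon lower bound (SLB) states that $R^{\rm JC}\ge R^{\rm SLB}$. For Hamming distortion we take $T_\ell$ to be the symmetric channel with error probability $D_\ell\le 1/2$. For MSE we take $T_\ell(\cdot|y)=\mathcal N(y,D_\ell)$. Other distortion measures are treated in Appendix B.1.

### 2.2 Clique-wise and pairwise sequential coding

Fix $1\le K<L$, and call $\{j,\dots,j+K\}$ the $j$-th *window*, for $1\le j\le L-K$. A positive source is $K$-order Markov exactly when $p$ is a product of functions of the windows.

Cai et al. (2026) study two architectures. In both, each encoder reads all earlier messages.

- In *graph-factored sequential coding* (GFSC-$K$), encoder $\ell$ observes frames $\ell,\dots,\min\{\ell+K,L\}$. Frame $\ell$ is reconstructed after message $\ell$.
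- In *interpolation-based sequential coding* (ISC-$K$), there is one encoder for each pair $(j,j')$ with $0<j'-j\le K$, and the encoders act in lexicographic order. Frame $\ell$ is reconstructed after the pairs with $j\le\ell$.

The information sum-rates $R_K^{\rm GFSC}$ and $R_K^{\rm ISC}$ are the infima of $I(\mathbf X;\mathbf U)$ over single-letter auxiliary variables that respect these information flows and meet the distortion constraints. We allow ISC any function of the observed pair and any of the distortion measures above.

## 3 Coding with Partial Views

### 3.1 Hidden interactions

A *view family* $\mathcal H$ is a collection of nonempty subsets of $[L]=\{1,\dots,L\}$ whose union is $[L]$. A set $S\subseteq[L]$ is *visible* if it is contained in some view $C\in\mathcal H$, and *hidden* otherwise. For a function $h$, define the mixed difference
$$\Delta_Sh(\mathbf x;\mathbf z)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,h(x_B,z_{[L]\setminus B}).$$
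It depends on $\mathbf x$ only through $x_S$. It vanishes if $x_\ell=z_\ell$ for some $\ell\in S$, and it vanishes identically if $h$ does not depend on some coordinate in $S$. Möbius inversion gives
$$h(\mathbf x)=\sum_{S\subseteq[L]}\Delta_Sh(\mathbf x;\mathbf z).\tag{1}$$

**Definition 3.1 (Hidden order).** The *hidden order* $m=m(p,\mathcal H)$ is the smallest size of a hidden set $S$ with $\Delta_S\log p\not\equiv0$. If there is no such set, $m=\infty$.

Singletons are visible, so $m\ge2$. By (1), $m=\infty$ exactly when $p$ *factorizes over $\mathcal H$*, that is, $p(\mathbf x)=\prod_{C\in\mathcal H}\psi_C(x_C)$ with positive factors. For smooth sources, $\Delta_S\log p\equiv0$ is equivalent to $\partial_S\log p\equiv0$, where $\partial_S=\prod_{\ell\in S}\partial/\partial x_\ell$.

### 3.2 Architecture of coding scheme

**Definition 3.2 (Operational sum-rate).** An *$\mathcal H$-code* has a blocklength $n$, a finite sequence of views $C_1,\dots,C_J\in\mathcal H$ with repetitions allowed, and common randomness $W$ independent of the source. Its messages and reconstruction are
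$$M_j=f_j(X^n_{C_j},M^{j-1},W),\qquad \mathbf Y^n=g(M^J,W).$$
Given $(M^{j-1},W)$, the message $M_j$ belongs to a prefix-free set of binary strings. The *rate* is the expected total length, in nats, divided by $n$. The code *meets* $\mathbf D$ if $\frac1n\sum_t\mathbb E\,d_\ell(X_\ell(t),Y_\ell(t))\le D_\ell$ for all $\ell$. The infimum of the rates of such codes is $R_{\mathcal H}(\mathbf D)$.

Always $R_{\mathcal H}\ge R^{\rm JC}$. Single-letter auxiliary variables can be implemented by $\mathcal H$-codes (Lemma A.2). Lower bounds on $R_{\mathcal H}$ therefore apply to $R_K^{\rm GFSC}$ and $R_K^{\rm ISC}$, with the windows and the pairs as views.

### 3.3 Rate-distortion analysis

Let $\mathbf x^0,\mathbf x^1$ be independent samples from $\nu_{\mathbf y}$, and put $\Delta=\Delta_S\log p(\mathbf x^1;\mathbf x^0)$. Define
$$\Lambda_S(\mathbf y)=\mathbb E\Big[1-\frac{\Delta}{\sinh\Delta}\Big],$$
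where the ratio equals $1$ at $\Delta=0$.

**Theorem 3.3 (Rate-distortion lower bound).** *Consider a source from either class and a hidden set $S$. Every $\mathcal H$-code that meets $\mathbf D$ has rate at least*
$$R^{\rm SLB}(\mathbf D)+2^{-|S|}\,\frac1n\sum_{t=1}^n\mathbb E\,\Lambda_S(\mathbf Y(t)).$$

*Proof.* See Appendix A.2. ∎

**Remark 3.1 (Role of complex interpolation).** The excess of a code over the SLB is at least the relative entropy of its posterior from a product law. The likelihood ratio between the two is $p^{\otimes n}$ times factors that each depend on one view, and we have no control over these factors. Raising the ratio to an imaginary power makes them bounded by one, after which the Cauchy-Schwarz inequality removes them. Interpolation carries the resulting estimate back to relative entropy.

### 3.4 Joint-coding optimality for finite alphabets

**Theorem 3.4 (JC optimality).** *For every positive finite source there is $\epsilon>0$ such that, for all $\mathbf D\in(0,\epsilon]^L$ and all view families $\mathcal H$,*
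$$R_{\mathcal H}(\mathbf D)=R^{\rm JC}(\mathbf D)\quad\Longleftrightarrow\quad p\text{ factorizes over }\mathcal H .$$

*Proof.* See Appendix B.1. ∎

Sufficiency is the construction of Cai et al. (2026), applied to a general view family. The new part is necessity, which the next theorem quantifies.

**Theorem 3.5 (Order of the loss).** *Consider a positive finite source under Hamming distortion, with hidden order $m<\infty$. There are constants $0<c_0\le c_1<\infty$ such that, for all sufficiently small $D>0$,*
$$c_0D^m\le R_{\mathcal H}(D)-R^{\rm JC}(D)\le c_1D^m .$$

*Proof.* See Appendix B.2. ∎

**Remark 3.2 (Graphical interpretation).** The encoders first publish a slightly coarser description $\mathbf Z$ of all frames. They then expand $\log p$ around $\mathbf Z$ by (1) and cancel every visible term. The remaining terms vanish unless at least $m$ coordinates of $\mathbf Z$ are wrong at once. The lower bound shows that no block code improves on the order of this event's probability.

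### 3.5 Smooth sources under MSE

**Theorem 3.6 (Exact high-resolution loss).** *For a smooth source with hidden order $m<\infty$, as $D\downarrow0$,*
$$R_{\mathcal H}(D)-R^{\rm JC}(D)=\frac{D^m}{2}\sum_{\substack{S\ \mathrm{hidden}\\|S|=m}}\mathbb E\big[(\partial_S\log p(\mathbf X))^2\big]+o(D^m),$$
*and the sum is strictly positive. If $m=\infty$, the loss is $o(D^k)$ for every $k$.*

*Proof.* See Appendix C. ∎

### 3.6 Markov sources under limited delay

Let $\mathcal H_{K,k}$ consist of all $k$-element subsets of windows. GFSC-$K$ corresponds to $k=K+1$, and ISC-$K$ to $k=2$. A code has *delay $K$* if each $Y_\ell^n$ is determined by $W$ and an initial segment of the messages whose views contain no frame beyond $\ell+K$.

**Theorem 3.7 (Cliques and pairs).**

1. *Consider a positive finite source and sufficiently small positive $\mathbf D$. Then $R_K^{\rm GFSC}(\mathbf D)=R^{\rm JC}(\mathbf D)$ if and only if the source is $K$-order Markov. Likewise, $R_K^{\rm ISC}(\mathbf D)=R^{\rm JC}(\mathbf D)$ if and only if $p$ factorizes over $\mathcal H_{K,2}$.*
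2. *Consider a $K$-order Markov source from either class and $1\le k\le K$. Then $m(p,\mathcal H_{K,k})\in\{k+1,\infty\}$. For $\mathcal H=\mathcal H_{K,k}$, Theorems 3.5 and 3.6 remain true when codes are required to have delay $K$.*

*Proof.* See Appendix D. ∎

## 4 Examples

**Noisy parity.** Let $p(\mathbf x)\propto\exp(\gamma x_1x_2x_3)$ on $\{\pm1\}^3$ with $\gamma\neq0$, and let the views be the three pairs. Under Hamming distortion, the SLB is tight for joint coding whenever $\tanh|\gamma|\le(1-2D)^3$. Indeed, it is attained by the reconstruction law $\frac18\big(1+(1-2D)^{-3}\tanh(\gamma)\,y_1y_2y_3\big)$.

For $S=\{1,2,3\}$ and every $\mathbf y$, we have $|\Delta|=8|\gamma|$ with probability $(2D(1-D))^3$, and $\Delta=0$ otherwise. Theorem 3.3 gives, throughout this range of $D>0$,
$$R_{\mathcal H}(D)-R^{\rm JC}(D)\ge D^3(1-D)^3\Big(1-\frac{8\gamma}{\sinh8\gamma}\Big).$$

**Linear autoregression.** Let $X_\ell=aX_{\ell-1}+bX_{\ell-2}+N_\ell$, with $X_0=X_{-1}=0$, $ab\ne0$ and $L\ge3$. Suppose the innovations are independent copies of a one-dimensional smooth source $N$ with density $e^{-v}$. The only triple interactions are
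$$\partial_{\{\ell-2,\ell-1,\ell\}}\log p(\mathbf X)=-ab\,v'''(N_\ell),\qquad 3\le\ell\le L.$$
For the pair views $\mathcal H=\mathcal H_{2,2}$, Theorem 3.6 gives
$$R_{\mathcal H}(D)-R^{\rm JC}(D)=\tfrac12(L-2)\,a^2b^2\,\mathbb E[v'''(N)^2]\,D^3+o(D^3).$$
Within this family, pairwise encoders can therefore match joint coding at small distortion *only for Gaussian innovations*.

For standard logistic innovations with distribution function $F$, we have $v'''=2F(1-F)(1-2F)$ and $\mathbb E[v'''(N)^2]=2/105$. The loss is then $(L-2)a^2b^2D^3/105+o(D^3)$.

**Gaussian sources.** If $\mathbf X\sim\mathcal N(0,\Sigma)$, the loss is $\frac12D^2\sum(\Sigma^{-1})_{\ell\ell'}^2+o(D^2)$, summed over hidden pairs. This agrees with the expression that Xie et al. (2019) conjectured for non-interacting encoders and proved for $L\le3$. Gaussian sources never have $3\le m<\infty$.

## 5 Related Work

**Sequential and multiterminal coding.** The closest work is Cai et al. (2026). The cancellation and refinement channels in Appendix B are theirs. We add the coarse first pass, a counterpart for smooth densities, and the converses. Chen, Etezadi and Khisti (2017) connected overlapping Gaussian encoders with graphical models. Chen et al. (2020) studied the symmetric Gaussian case and anticipated a role for graphical models beyond it.

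Zamir and Berger (1999) showed that the loss of separate encoding vanishes at high resolution. Wagner, Tavildar and Viswanath (2008) solved the two-encoder Gaussian problem, and Xie et al. (2019) obtained the $D^2$ term for up to three Gaussian sources. The losses computed there are caused by unseen pairs. To our knowledge, no earlier lossy-coding converse for arbitrary block codes detects an unseen interaction among three or more frames when all pairs are seen.

**Communication complexity and interpolation.** The number-on-the-forehead model is due to Chandra, Furst and Lipton (1983). The Cauchy-Schwarz bound (4) below goes back to Babai, Nisan and Szegedy (1992). For its formulation through a multiplicative norm, see Viola and Wigderson (2008). The interpolation inequality is due to Hirschman (1952), and its limiting kernel was used for quantum entropy inequalities by Sutter, Berta and Tomamichel (2017) and Junge et al. (2018). The expansion (1) underlies Grimmett's (1973) proof of the Hammersley-Clifford theorem. We are not aware of earlier work combining the box norm with interpolation as in Lemma A.4.

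## 6 Conclusion

Messages from other encoders cannot fully replace a joint observation of interacting frames. At small distortion, the smallest unseen interaction determines the order of the loss, and for smooth sources the unseen interactions of that size determine the constant. Pairwise coding is optimal for Gaussian sources at small distortion because their log-densities have no triple interactions. A Markov source that has them pays order $D^3$, regardless of delay, blocklength and number of rounds. Open points are listed in Appendix E.

## A Rate-distortion analysis

### A.1 Excess rate as a relative entropy

Write $\nu_{\mathbf y^n}=\bigotimes_t\nu_{\mathbf y(t)}$, and let $\rho_V$ denote the conditional law of $\mathbf X^n$ given a random variable $V$.

**Lemma A.1 (Gap identity).** *If $\mathbf Y^n$ is a function of $V$ and has finite distortions, then*
$$I(\mathbf X^n;V)=nH(\mathbf X)+\mathbb E\log\nu_{\mathbf Y^n}(\mathbf X^n)+\mathbb E\,\mathrm{KL}(\rho_V\|\nu_{\mathbf Y^n}).\tag{2}$$
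*If $\mathbf Y^n$ meets $\mathbf D$, the first two terms on the right sum to at least $nR^{\rm SLB}(\mathbf D)$, with equality when the distortions equal $\mathbf D$.*

*Proof.* Take expectations in $\log(\rho_V/p^{\otimes n})=\log(\rho_V/\nu)+\log\nu-\log p^{\otimes n}$. The last two terms are integrable. For smooth sources this uses $|\log p(\mathbf x)|=O(1+|\mathbf x|^2)$. The second claim follows from the form of $T_\ell$. ∎

For an $\mathcal H$-code we take $V=(M^J,W)$. By Kraft's inequality, $n$ times its rate is at least $H(M^J|W)=I(\mathbf X^n;V)$.

Call single-letter auxiliary variables $V=(U_1,\dots,U_J)$ *admissible* if $U_j\to(X_{C_j},U^{j-1})\to\mathbf X$ is a Markov chain for some views $C_j$.

**Lemma A.2 (Auxiliary variables give codes).** *If $V$ is admissible and a function $\mathbf Y$ of $V$ meets $\mathbf D$, then $R_{\mathcal H}(\mathbf D)\le I(\mathbf X;V)$.*

*Proof.* Assume $I(\mathbf X;V)<\infty$. We use the conditional strong functional representation lemma (Li and El Gamal, 2018), which holds on Polish alphabets. With common randomness and shared side information, it simulates a channel of conditional mutual information $I$ exactly, using a prefix-free message of expected length at most $I+\log(I+1)+O(1)$.

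Apply it to $n$ independent uses of each of the $J$ channels in turn. By the Markov conditions, the informations sum to $nI(\mathbf X;V)$. The total overhead is $O(J\log n)$. Let $n\to\infty$. ∎

Our constructions produce posteriors of the form $\rho_V(\mathbf x)\propto e^{r(\mathbf x;\mathbf Z)}\nu_{\mathbf Y}(\mathbf x)$, where $\mathbf Z$ is part of $V$. For such a law, $\mathrm{KL}(\rho\|\nu)=\mathbb E_\rho r+\log\mathbb E_\rho e^{-r}$. Since $\log a\le a-1$,
$$\mathbb E\,\mathrm{KL}(\rho_V\|\nu_{\mathbf Y})\le\mathbb E\big[e^{-r(\mathbf X;\mathbf Z)}-1+r(\mathbf X;\mathbf Z)\big].\tag{3}$$
The factor $e^r$ also perturbs the distortions. The next lemma corrects this at no cost.

**Lemma A.3 (Calibration).** *Consider Hamming distortion or MSE. For each small $D$ and each $\mathbf D'\in[D/2,3D/2]^L$, suppose we have admissible auxiliary variables whose distortions $\bar{\mathbf D}(\mathbf D')$ are continuous in $\mathbf D'$. Let $\varepsilon(\mathbf D')=\mathbb E\,\mathrm{KL}(\rho_V\|\nu_{\mathbf Y})$, computed with the reference channels for $\mathbf D'$. If $\varepsilon=o(D)$ uniformly, then for small $D$ there is $\mathbf D'$ with $D'_\ell=D(1+o(1))$ and*
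$$R_{\mathcal H}(D)\le R^{\rm SLB}(D)+\varepsilon(\mathbf D').$$

*Proof.* Let $\mathrm{kl}(a\|b)$ be the binary divergence in the Hamming case, and $\frac12\big(a/b-1-\log(a/b)\big)$ for MSE. Let $H_\ell(a)$ be the entropy of the reference channel's noise at distortion $a$. Evaluating the middle term of (2) gives
$$I(\mathbf X;V)=H(\mathbf X)-\sum_\ell H_\ell(\bar D_\ell)+\varepsilon(\mathbf D')-\sum_\ell\mathrm{kl}(\bar D_\ell\|D'_\ell).$$
By Fano's inequality, or the Gaussian maximum-entropy bound, $I(\mathbf X;V)\ge H(\mathbf X)-\sum_\ell H_\ell(\bar D_\ell)$. Hence $\mathrm{kl}(\bar D_\ell\|D'_\ell)=o(D)$, which forces $\bar D_\ell-D'_\ell=o(D)$ uniformly. In the Hamming case this follows from $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$.

The continuous map $\mathbf D'\mapsto(D,\dots,D)+\mathbf D'-\bar{\mathbf D}(\mathbf D')$ therefore sends the box into itself. By Brouwer's theorem it has a fixed point, where $\bar D_\ell=D$ for every $\ell$. Apply the displayed identity and Lemma A.2 at that point. ∎

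### A.2 The interpolation inequality

Let $\nu$ be a product probability measure on $\Omega_1\times\dots\times\Omega_L$, and let $S\ne\emptyset$. Take independent samples $\mathbf x^0,\mathbf x^1$ from $\nu$, and put $\mathbf x^B=(x^1_B,x^0_{[L]\setminus B})$ for $B\subseteq S$. With $\mathsf C$ denoting complex conjugation, define the box norm of a bounded function $f$ by
$$\|f\|_S^{2^{|S|}}=\mathbb E\prod_{B\subseteq S}\mathsf C^{|S\setminus B|}f(\mathbf x^B).$$
The right side is nonnegative, because averaging over $(x^0_\ell,x^1_\ell)$ for one $\ell\in S$ produces a squared modulus. We use two standard properties.

First, suppose that for each $\ell\in S$ the function $F_\ell$ does not depend on $x_\ell$ and satisfies $|F_\ell|\le1$. Then
$$\Big|\mathbb E_\nu\Big[f\prod_{\ell\in S}F_\ell\Big]\Big|\le\|f\|_S.\tag{4}$$
To see this, fix the coordinates outside $S$ and apply Cauchy-Schwarz once for each $\ell\in S$. That step duplicates $x_\ell$ and removes all copies of $F_\ell$. Then average over the fixed coordinates using Jensen's inequality.

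Second, if $\nu=\bigotimes_t\nu_t$ with each $\nu_t$ a product measure, and $f(\mathbf x^n)=\prod_tf_t(\mathbf x(t))$, then independence gives
$$\|f\|_S=\prod_t\|f_t\|_S.\tag{5}$$

We also need the probability density
$$\beta(\tau)=\frac{\pi}{2(\cosh\pi\tau+1)},\qquad\text{for which}\quad\int_{\mathbb R}\beta(\tau)\cos(\theta\tau)\,d\tau=\frac{\theta}{\sinh\theta}.\tag{6}$$

**Lemma A.4 (Relative entropy and the box norm).** *Let $\rho$ be a probability measure with $\mathrm{KL}(\rho\|\nu)<\infty$ and*
$$\frac{d\rho}{d\nu}=e^{h}\prod_{\ell\in S}F_\ell,$$
*where $h$ is real and each $F_\ell\ge0$ does not depend on $x_\ell$. Let $G$ be a bounded real function. For $c\in\mathbb R$ and $N>0$, put $w(\zeta)=\frac cN\sinh\big(N(1-\zeta)\big)$. Then*
$$c\,\mathbb E_\rho G-\mathrm{KL}(\rho\|\nu)\le\int_{\mathbb R}\beta(\tau)\log\big\|e^{i\tau h+w(i\tau)G}\big\|_S\,d\tau.\tag{7}$$

*Proof.* **Step 1. Boundary estimates.** Write $f=d\rho/d\nu$. On the strip $0\le\operatorname{Re}\zeta\le1$, define
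$$\Phi(\zeta)=\int_{\{f>0\}}f^{\zeta}\,e^{w(\zeta)G}\,d\nu .$$
Here $|f^\zeta|\le1+f$ and $w$ is bounded. Thus $\Phi$ is bounded and continuous on the strip, and analytic in its interior.

Since $w(1+i\tau)$ is purely imaginary, $|\Phi(1+i\tau)|\le1$. On the other boundary line, apply (4) to the functions $F_\ell^{i\tau}\mathbf 1\{F_\ell>0\}$. This gives
$$\log|\Phi(i\tau)|\le\Psi(\tau):=\log\big\|e^{i\tau h+w(i\tau)G}\big\|_S,$$
and $\Psi$ is bounded above.

**Step 2. Interpolation.** For a function $\Phi$ with these properties and $0<\lambda<1$, Hirschman's inequality states that
$$\log|\Phi(\lambda)|\le\frac{\sin\pi\lambda}{2}\int_{\mathbb R}\Big[\frac{\log|\Phi(i\tau)|}{\cosh\pi\tau-\cos\pi\lambda}+\frac{\log|\Phi(1+i\tau)|}{\cosh\pi\tau+\cos\pi\lambda}\Big]d\tau .$$
The first kernel has total mass $1-\lambda$. Write it as $(1-\lambda)\beta_\lambda(\tau)$, so that $\log\Phi(\lambda)\le(1-\lambda)\int\beta_\lambda\Psi$. In the other direction, Jensen's inequality gives
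$$\log\Phi(\lambda)=\log\mathbb E_\rho\big[f^{\lambda-1}e^{w(\lambda)G}\big]\ge-(1-\lambda)\mathrm{KL}(\rho\|\nu)+w(\lambda)\,\mathbb E_\rho G.$$

Divide by $1-\lambda$ and let $\lambda\uparrow1$. Then $w(\lambda)/(1-\lambda)\to c$ and $\beta_\lambda\to\beta$ pointwise. Fatou's lemma, applied to $\beta_\lambda\cdot(\sup\Psi-\Psi)$, gives $\limsup\int\beta_\lambda\Psi\le\int\beta\Psi$. This proves (7). ∎

**Proof of Theorem 3.3.** We may assume the rate is finite, so that $\mathrm{KL}(\rho_V\|\nu_{\mathbf Y^n})<\infty$ almost surely by (2). Fix $W$ and a message sequence of positive conditional probability, and let $\mathbf y^n$ be the reconstruction. The event that this sequence is sent is an intersection of events $\{x^n_{C_j}\in A_j\}$. Therefore
$$\frac{d\rho_V}{d\nu_{\mathbf y^n}}\propto\exp\Big(\sum_t\log p(\mathbf x(t))\Big)\prod_j\mathbf 1_{A_j}(x^n_{C_j})\prod_{\ell,t}T_\ell\big(x_\ell(t)|y_\ell(t)\big)^{-1}.\tag{8}$$

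Every factor after the first depends on a visible set of frames, so it omits some frame of the hidden set $S$. Lemma A.4 thus applies with $h=\sum_t\log p(\mathbf x(t))$, where $\Omega_\ell$ is the space of blocks of frame $\ell$.

Take $c=0$. By (5), the inequality $-\log a\ge1-a$, and (6),
$$\mathrm{KL}(\rho_V\|\nu_{\mathbf y^n})\ge-2^{-|S|}\sum_t\int\beta(\tau)\log\mathbb E\cos(\tau\Delta_t)\,d\tau\ge2^{-|S|}\sum_t\Lambda_S(\mathbf y(t)).$$
Here $\Delta_t$ is the variable $\Delta$ of Section 3.3 at $\mathbf y(t)$. Average over $V$ and apply Lemma A.1. ∎

## B Finite-alphabet sources

### B.1 Joint-coding optimality

**Proof of Theorem 3.4.**

**Step 1. Reference channels.** As $s\to\infty$, the matrix $\big(e^{-sd_\ell(x,y)}\big)$ tends to the identity. For large $s$, the equations $\sum_xa(x)e^{-sd_\ell(x,y)}=1$, one for each $y$, therefore have a unique solution $a$, and it is positive. Then $T_\ell(x|y)=a(x)e^{-sd_\ell(x,y)}$ is a positive reference channel tending to the identity.

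Let $p_\ell$ be the law of $X_\ell$. For large $s$, the vector $T_\ell^{-1}p_\ell$ is a positive probability vector. With this law for $Y_\ell$, the distortion of $T_\ell$ is a positive continuous function of $s$ tending to zero. Given any threshold, every sufficiently small $D_\ell>0$ is thus attained by some $s_\ell$ above the threshold. We use these channels.

**Step 2. Sufficiency.** We follow Cai et al. (2026). Suppose $p=\prod_C\psi_C$. Let $Q_\ell$ be the symmetric channel with error probability $\delta\in(0,1/2)$. Choose $\delta$ so small that every $\phi_C=\big(\bigotimes_{\ell\in C}Q_\ell\big)^{-1}\psi_C$ is positive. The encoder with view $C$ generates $U_C=(U_{C,\ell})_{\ell\in C}$ with law
$$P(u_C|x_C)=\frac{\phi_C(u_C)\prod_{\ell\in C}Q_\ell(x_\ell|u_{C,\ell})}{\psi_C(x_C)}.\tag{9}$$
The denominators cancel $p$. The posterior is therefore $\prod_\ell\pi_\ell(x_\ell)$, where $\pi_\ell(x)\propto\prod_{C\ni\ell}Q_\ell(x|u_{C,\ell})$.

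Only finitely many probability vectors $\pi_\ell$ occur, and all are positive. For small $D_\ell$, each $\alpha_\ell=T_\ell^{-1}\pi_\ell$ is then positive. An encoder that observes frame $\ell$ generates $Y_\ell$ with law
$$P(y_\ell|x_\ell,\text{earlier messages})=\frac{\alpha_\ell(y_\ell)\,T_\ell(x_\ell|y_\ell)}{\pi_\ell(x_\ell)}.\tag{10}$$

The final posterior is exactly $\nu_{\mathbf Y}$. Hence $Y_\ell$ has law $T_\ell^{-1}p_\ell$ and distortion $D_\ell$. Lemmas A.1 and A.2 give $R_{\mathcal H}(\mathbf D)=R^{\rm SLB}(\mathbf D)$. The case $\mathcal H=\{[L]\}$ shows that $R^{\rm JC}(\mathbf D)=R^{\rm SLB}(\mathbf D)$ for every positive source. There are finitely many view families, so one $\epsilon$ serves them all.

**Step 3. Necessity.** If $p$ does not factorize, choose a hidden $S$ with $\Delta_S\log p\not\equiv0$. Every $\nu_{\mathbf y}$ has full support, so $\min_{\mathbf y}\Lambda_S(\mathbf y)>0$. Theorem 3.3 gives $R_{\mathcal H}(\mathbf D)>R^{\rm SLB}(\mathbf D)=R^{\rm JC}(\mathbf D)$. ∎

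### B.2 Order of the loss

**Proof of Theorem 3.5.** By Appendix B.1, $R^{\rm JC}(D)=R^{\rm SLB}(D)$ for small $D$.

**Part 1. Converse.** Choose a hidden $S$ of size $m$ and points $\mathbf x^*,\mathbf z^*$ with $\theta=\Delta_S\log p(\mathbf x^*;\mathbf z^*)\ne0$. Considering only the event $\{\mathbf x^0=\mathbf z^*,\ x_S^1=x^*_S\}$ gives
$$\Lambda_S(\mathbf z^*)\ge\Big(1-\frac\theta{\sinh\theta}\Big)(1-D)^L\prod_{\ell\in S}\frac D{q_\ell-1}.$$
By the union bound, any code meeting $D$ has $\frac1n\sum_t\Pr\{\mathbf Y(t)=\mathbf z^*\}\ge p(\mathbf z^*)-LD$. Since $\Lambda_S\ge0$, Theorem 3.3 gives the lower bound.

**Part 2. Achievability.** Assign each visible set to one view containing it. For each $\mathbf z$, group the terms of (1) accordingly:
$$p(\mathbf x)=e^{r(\mathbf x;\mathbf z)}\prod_C\psi_C(x_C;\mathbf z),\qquad r(\mathbf x;\mathbf z)=\sum_{S\text{ hidden}}\Delta_S\log p(\mathbf x;\mathbf z).\tag{11}$$
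The function $r$ is bounded independently of $D$. It vanishes unless $\mathbf x$ and $\mathbf z$ differ in at least $m$ coordinates.

Choose $\delta$ as in Appendix B.1, for all $\mathbf z$ at once. Choose a constant $A$ with $Aq_\ell^{-1}(\delta/q_\ell)^{|\mathcal H|}\ge2$ for all $\ell$. Let $D$ be small, with $AD\le1/2$, and let $\mathbf D'\in[D/2,3D/2]^L$.

*Pass 1.* Each $Z_\ell$ is obtained from $X_\ell$ through an independent symmetric channel with error probability $AD$.

*Pass 2.* Each view uses (9) with the factor $\psi_C(\cdot\,;\mathbf Z)$. The posterior becomes proportional to $e^{r(\mathbf x;\mathbf z)}\prod_\ell\pi_\ell(x_\ell)$, where
$$\pi_\ell(x)\propto P(z_\ell|x)\prod_{C\ni\ell}Q_\ell(x|u_{C,\ell}).$$
The right side is at least $(AD/q_\ell)(\delta/q_\ell)^{|\mathcal H|}\ge2D$, and its sum over $x$ is at most one. Hence $\pi_\ell\ge2D$ after normalization.

*Pass 3.* Let $T_\ell$ be the symmetric channel with error probability $D'_\ell$. Then
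$$\alpha_\ell=T_\ell^{-1}\pi_\ell=\frac{\pi_\ell-D'_\ell/(q_\ell-1)}{1-q_\ell D'_\ell/(q_\ell-1)}>0,$$
so (10) is a valid channel. After it is used for every frame, the posterior is proportional to $e^{r(\mathbf x;\mathbf Z)}\nu_{\mathbf Y}(\mathbf x)$.

The probability that $\mathbf X$ and $\mathbf Z$ differ in at least $m$ coordinates is at most $\binom Lm(AD)^m$. By (3), $\varepsilon(\mathbf D')=O(D^m)$ uniformly. All probabilities are continuous in $\mathbf D'$, and $m\ge2$, so Lemma A.3 gives the upper bound. ∎

## C Smooth sources under MSE

Write $a_S=\partial_S\log p$ and $v_S=\mathbb E[a_S(\mathbf X)^2]$. For $|S|\ge2$, the function $a_S$ is bounded and Lipschitz. Let $\mathcal S_k$ be the family of hidden sets of size $k$, and put $\Gamma_k=\sum_{S\in\mathcal S_k}v_S$.

### C.1 Converse

Theorem 3.3 treats one hidden set at a time and yields the coefficient $v_S/6$. To obtain $\Gamma_m/2$, we use the function $G$ in Lemma A.4. It shows that the errors of any good code are correlated with every hidden interaction of size $m$.

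**Lemma C.1.** *If $m<\infty$, then $\liminf_{D\downarrow0}D^{-m}\big(R_{\mathcal H}(D)-R^{\rm SLB}(D)\big)\ge\Gamma_m/2$.*

*Proof.* Put $\sigma=D^{m/2}$. For a finite-rate code meeting $D$, define
$$\mathcal K=\frac{\mathbb E\,\mathrm{KL}(\rho_V\|\nu_{\mathbf Y^n})}{n\sigma^2}.$$
By Lemma A.1, it suffices to bound $\mathcal K$ from below uniformly over codes.

Let $\chi$ be the function that clips its argument to $[-M_0,M_0]$. For a standard normal $\xi$, put $\kappa_1=(\mathbb E\,\xi\chi(\xi))^m$ and $\kappa_2=(\mathbb E\,\chi(\xi)^2)^m$. Both tend to $1$ as $M_0\to\infty$. For $S\in\mathcal S_m$, define
$$g_S(\mathbf x;\mathbf y)=\sigma\,a_S(\mathbf y)\prod_{\ell\in S}\chi\Big(\frac{x_\ell-y_\ell}{\sqrt D}\Big),\qquad G_S=\sum_tg_S\big(\mathbf x(t);\mathbf y(t)\big).$$
Put $\mu_S=\mathbb E\,G_S/(n\sigma^2)$, with the expectation taken under the joint law of $(\mathbf X^n,\mathbf Y^n)$.

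Below, implied constants may depend on $p$, $M_0$, $c$ and $N$. They do not depend on $D$, $\tau$, $\mathbf y$, $n$ or the code. Since $a_S^2$ is Lipschitz, the distortion constraint gives
$$\frac1n\sum_t\mathbb E\big[a_S(\mathbf Y(t))^2\big]=v_S+O(\sqrt D).\tag{12}$$

**Step 1. The box norm of one letter.** Fix $\mathbf y$ and abbreviate $w=w(i\tau)$. With respect to $\nu_{\mathbf y}$,
$$\big\|e^{i\tau\log p+wg_S}\big\|_S^{2^m}=\mathbb E\,e^\Theta,\qquad\Theta=i\tau\Delta_S\log p(\mathbf x^1;\mathbf x^0)+\sum_{B\subseteq S}\big(\mathsf C^{|S\setminus B|}w\big)\,g_S(\mathbf x^B;\mathbf y).$$
We have $\mathbb E\,\Theta=0$. The first term changes sign when $x^0_\ell$ and $x^1_\ell$ are exchanged for one $\ell\in S$, and the other terms have mean zero because $\chi$ is odd.

Write $\mathbf x^j=\mathbf y+\sqrt D\,\xi^j$ for $j=0,1$, so that $\xi^0,\xi^1$ are independent standard Gaussian vectors. The mixed difference is the oriented integral of $a_S$ over a box. Hence
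$$\Delta_S\log p(\mathbf x^1;\mathbf x^0)=\sigma\Big(a_S(\mathbf y)+O\big(\sqrt D\,(|\xi^0|+|\xi^1|)\big)\Big)\prod_{\ell\in S}(\xi^1_\ell-\xi^0_\ell).$$
Expanding the product shows that, up to an error of $L^3$ norm $O(\sigma\sqrt D\,|\tau|)$, the variable $\Theta$ equals
$$\sigma a_S(\mathbf y)\sum_{B\subseteq S}\mathsf C^{|S\setminus B|}\Big[i\tau\prod_{\ell\in S}\xi^B_\ell+w\prod_{\ell\in S}\chi(\xi_\ell^B)\Big].$$

The product of two distinct summands has mean zero, since it is odd in a variable that occurs in only one of them. The square of each bracket has mean $-\tau^2+2i\tau w\kappa_1+w^2\kappa_2$, and exactly half of the brackets are conjugated. Therefore
$$\mathbb E\,\Theta^2=2^m\sigma^2a_S(\mathbf y)^2\operatorname{Re}\big(-\tau^2+2i\tau w\kappa_1+w^2\kappa_2\big)+O\big(\sigma^2\sqrt D\,(1+|\tau|)^2\big).$$

Moreover, $\operatorname{Re}\Theta=O(\sigma)$ pointwise, so $|e^\Theta-1-\Theta-\Theta^2/2|=O(|\Theta|^3)$. Also $\mathbb E|\Theta|^3=O(\sigma^3(1+|\tau|)^3)$. Using $\log a\le a-1$ and dropping the term $-\tau^2$, we obtain
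$$\log\big\|e^{i\tau\log p+wg_S}\big\|_S\le\sigma^2a_S(\mathbf y)^2\operatorname{Re}\big(i\tau w\kappa_1+\tfrac12w^2\kappa_2\big)+O\big(\sigma^2\sqrt D\,(1+|\tau|)^3\big).\tag{13}$$

**Step 2. Integration in $\tau$.** The definition of $w$ gives
$$\operatorname{Re}(i\tau w)=\frac{c\cosh N}{N}\,\tau\sin N\tau,\qquad\operatorname{Re}(w^2)=\frac{c^2}{2N^2}\big(\cosh2N\cos2N\tau-1\big).$$
By (6) and its derivative in $\theta$, their integrals against $\beta$ are $cA_N$ and $c^2B_N$ respectively, where
$$A_N=\coth^2N-\frac{\coth N}{N},\qquad B_N=\frac{2N\coth2N-1}{2N^2}.$$
As $N\to\infty$, we have $A_N\to1$ and $B_N\to0$.

**Step 3. Forced correlations.** Apply Lemma A.4 to the posterior (8), with $G=G_S$ and $c=-b<0$. Use (5) and (13), average over $V$, and use (12). After division by $bn\sigma^2$, this gives
$$\mu_S\ge\Big(A_N\kappa_1-\frac{bB_N\kappa_2}2\Big)v_S-\frac{\mathcal K}b-O(\sqrt D).\tag{14}$$

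**Step 4. Summing over hidden sets.** Under $\nu_{\mathbf y}$, the functions $g_S$ are centered, pairwise orthogonal and of size $O(\sigma)$. Hence
$$\log\mathbb E_{\nu_{\mathbf y}}\exp\Big(\sum_Sg_S\Big)\le\frac{\kappa_2\sigma^2}2\sum_Sa_S(\mathbf y)^2+O(\sigma^3).$$
Apply the Donsker-Varadhan inequality $\mathrm{KL}(\rho\|\nu)\ge\mathbb E_\rho G-\log\mathbb E_\nu e^G$ with $G=\sum_SG_S$. With (12), it gives
$$\mathcal K\ge\sum_S\mu_S-\frac{\kappa_2}2\Gamma_m-O(\sqrt D).$$
Substituting (14),
$$\Big(1+\frac{|\mathcal S_m|}b\Big)\mathcal K\ge\Big(A_N\kappa_1-\frac{(1+bB_N)\kappa_2}2\Big)\Gamma_m-O(\sqrt D).$$
Take the infimum over codes. Then let $D\to0$, $N\to\infty$, $b\to\infty$ and $M_0\to\infty$, in this order. ∎

### C.2 Achievability

**Lemma C.2.** *For every integer $k$ with $2\le k\le m$,*
$$\limsup_{D\downarrow0}D^{-k}\big(R_{\mathcal H}(D)-R^{\rm SLB}(D)\big)\le\Gamma_k/2 .$$

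*Proof.* Fix $0<\eta<1/(2|\mathcal H|)$, and let $n_\ell$ be the number of views containing $\ell$. Let $\mathbf D'\in[D/2,3D/2]^L$. We write $O_*(a)$ for a quantity bounded in modulus by $a$ times a polynomial in $|\xi|$. The polynomial may depend on $p$, $\mathcal H$, $k$ and $\eta$, but not on $D$, $\mathbf D'$ or $\mathbf z$.

**Step 1. Coarse description.** In the first pass, the encoders generate
$$Z_\ell=X_\ell-\sqrt{D'_\ell}\,\Xi_\ell,\qquad\Xi_\ell\sim\mathcal N\big(0,(1-n_\ell\eta)^{-1}\big),$$
where the $\Xi_\ell$ are independent of each other and of $\mathbf X$.

Given $\mathbf z$, use the coordinates $\xi_\ell=(x_\ell-z_\ell)/\sqrt{D'_\ell}$ and expand $\log p$ around $\mathbf z$ to order $k$. Consider a monomial whose set of variables $S$ is hidden. If $|S|<k$, its coefficient is zero, because $|S|<m$ implies $a_S\equiv0$. Otherwise the monomial is $\prod_{\ell\in S}\xi_\ell$ with $S\in\mathcal S_k$. Assign every other monomial of degree at least two to a view containing its variables. This gives
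$$\log p(\mathbf x)=\log p(\mathbf z)+\nabla\log p(\mathbf z)\cdot(\mathbf x-\mathbf z)+\sum_CP_C(\xi_C)+\sum_{S\in\mathcal S_k}a_S(\mathbf z)\prod_{\ell\in S}\sqrt{D'_\ell}\,\xi_\ell+O_*(D^{(k+1)/2}).\tag{15}$$
Each $P_C$ is a polynomial of degree at most $k$. Its coefficients are continuous in $(\mathbf z,\mathbf D')$ and uniformly $O(D)$.

**Step 2. Cancelling the visible terms.** Let $\mathsf G$ denote convolution with the $\mathcal N(0,\eta^{-1}I)$ density $\gamma_\eta$. It is a linear bijection on polynomials of any fixed maximum degree, since it changes only lower-order terms. Define
$$E_C=\sum_{j=1}^k\frac{P_C^j}{j!},\qquad\phi_C=1+\operatorname{clip}_{[-1/2,1/2]}\big(\mathsf G^{-1}E_C\big),\qquad\psi_C=\mathsf G\phi_C .$$
Both $\phi_C$ and $\psi_C$ take values in $[1/2,3/2]$. We claim that
$$\log\psi_C=P_C+O_*(D^{k+1}).\tag{16}$$

The polynomial $\mathsf G^{-1}E_C$ has coefficients $O(D)$, and clipping changes a number $a$ by at most $2^k|a|^{k+1}$. Thus $\psi_C=1+E_C+O_*(D^{k+1})$. Where $|P_C|\le1/2$, we have $|1+E_C-e^{P_C}|\le|P_C|^{k+1}$, and the logarithm is $2$-Lipschitz on $[1/2,\infty)$. Where $|P_C|>1/2$, we have $|\log\psi_C-P_C|\le3|P_C|\le3\cdot2^k|P_C|^{k+1}$. Since $P_C=O_*(D)$, (16) holds in both cases.

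In the second pass, the encoder with view $C$ computes $\xi_C$ from $X_C$ and $\mathbf Z$. It generates $U_C\in\mathbb R^C$ with density
$$\frac{\phi_C(u)\,\gamma_\eta(u-\xi_C)}{\psi_C(\xi_C)}.$$
The decoder sets
$$Y_\ell=Z_\ell+D'_\ell\,\partial_\ell\log p(\mathbf Z)+\eta\sqrt{D'_\ell}\sum_{C\ni\ell}U_{C,\ell}.$$

The Gaussian likelihoods of the two passes give $\xi_\ell$ total precision $(1-n_\ell\eta)+n_\ell\eta=1$. Completing the square shows that the posterior is proportional to $e^{r(\mathbf x;\mathbf Z)}\nu_{\mathbf Y}(\mathbf x)$, where $\nu$ uses the variances $\mathbf D'$ and
$$r(\mathbf x;\mathbf z)=\log p(\mathbf x)-\log p(\mathbf z)-\nabla\log p(\mathbf z)\cdot(\mathbf x-\mathbf z)-\sum_C\log\psi_C(\xi_C).$$

**Step 3. The remaining divergence.** By (15), (16) and the Lipschitz property of $a_S$,
$$r(\mathbf x;\mathbf z)=\sum_{S\in\mathcal S_k}a_S(\mathbf x)\prod_{\ell\in S}\sqrt{D'_\ell}\,\xi_\ell+O_*(D^{(k+1)/2}).$$
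The bounded Hessian also gives $|r|\le O(D)|\xi|^2+|\mathcal H|\log2$.

At $(\mathbf X,\mathbf Z)$ we have $\xi=\Xi$, which is Gaussian and independent of $\mathbf X$. Hence $\mathbb E\,|r|^3e^{|r|}=O(D^{3k/2})$, and the terms for distinct $S$ are orthogonal. Using (3) and $e^{-r}-1+r\le r^2/2+|r|^3e^{|r|}$, we obtain
$$\varepsilon(\mathbf D')\le\frac12\sum_{S\in\mathcal S_k}v_S\prod_{\ell\in S}\frac{D'_\ell}{1-n_\ell\eta}+O(D^{k+1/2}).$$

**Step 4. Calibration.** Let the $N_C$ be independent standard Gaussian vectors. Each distortion can be written as an expectation over the fixed law of $(\mathbf X,\Xi,(N_C))$, by setting $U_C=\Xi_C+N_C/\sqrt\eta$ and inserting the weight $\prod_C\phi_C(U_C)/\psi_C(\Xi_C)\le3^{|\mathcal H|}$. The integrand is continuous in $\mathbf D'$. It has at most quadratic growth, because $\nabla\log p$ is Lipschitz. By dominated convergence, the distortions are finite and continuous in $\mathbf D'$.

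Lemma A.3 now bounds the limit superior by $\frac12\sum_Sv_S\prod_{\ell\in S}(1-n_\ell\eta)^{-1}$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 3.6.** Lemma C.2 with $\mathcal H=\{[L]\}$ shows that $0\le R^{\rm JC}(D)-R^{\rm SLB}(D)=o(D^k)$ for every $k$. If $m<\infty$, combine this with Lemmas C.1 and C.2 at $k=m$. Some continuous $a_S$ with $S\in\mathcal S_m$ is not identically zero, and $p>0$, so $\Gamma_m>0$. If $m=\infty$, Lemma C.2 applies for every $k$, with $\Gamma_k=0$. ∎

## D Markov sources under limited delay

**Proof of Theorem 3.7.**

**Part 1.** Necessity follows from Theorem 3.4 and Lemma A.2. For sufficiency, use the construction of Appendix B.1, in which $Y_\ell$ can be generated as soon as every view containing $\ell$ has sent its $U_C$.

For GFSC, send the window messages in order and include $Y_\ell$ in message $\ell$, as in Cai et al. (2026). For ISC, append $Y_\ell$ to the message of the pair $(\ell,\min\{\ell+K,L\})$ when $\ell<L$, and append $Y_L$ to that of $(L-1,L)$. These are the last pairs containing the respective frames.

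**Part 2.** Write $\log p=\sum_jh_j$, where $h_j$ depends only on window $j$. By (1) with a fixed base point, each $h_j$ can be taken to be a signed sum of restrictions of $\log p$. In the smooth case it therefore inherits the derivative bounds.

If $S$ is hidden and $\Delta_S\log p\not\equiv0$, then $S$ lies in a window, so $|S|\ge k+1$. Every $S'\subseteq S$ of size $k+1$ is hidden. Also $\Delta_{S'}\log p\not\equiv0$, because $\Delta_S\log p$ is a signed sum of its values. Thus $m\in\{k+1,\infty\}$.

The lower bounds hold for all codes, so it remains to schedule the constructions with delay $K$. Perform the expansion (11) or (15) separately for each $h_j$, and assign its visible terms to views inside window $j$. Treat a view used by several windows as several distinct views. By linearity the hidden terms are unchanged, so Appendices B.2 and C.2 apply to this enlarged list.

The second-pass channels of window $j$ now depend on $\mathbf Z$ only through $Z_j,\dots,Z_{j+K}$. At stage $\ell$, proceed in three steps.

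1. Send those $Z_{\ell'}$ with $\ell'\le\min\{\ell+K,L\}$ that have not yet been sent.
2. Send the second-pass messages of window $\ell$, if that window exists.
3. Generate or compute $Y_\ell$.

The last step needs only the messages of windows containing $\ell$ and the coordinates of $\mathbf Z$ up to $\ell+K$, all of which have been sent. Every message of stage $\ell$ can be sent from a view inside window $\min\{\ell,L-K\}$. The reordering leaves the joint law unchanged, and Lemma A.2 preserves the order of messages. ∎

## E Limitations

First, Theorem 3.5 determines the order of the finite-alphabet loss but not its leading constant. The constants and distortion thresholds in our proofs may depend on the source and on $L$.

Second, the upper bounds for $m<\infty$ let a view send more than one message. Our lower bounds apply to the single-pass ISC architecture, but its loss may be of larger order. All rates are per-pixel rates at large blocklength, so one-shot overheads are not included.

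Third, the analysis compares codes with the Shannon lower bound and is informative only where that bound is tight or nearly tight. We do not determine the largest distortion region in which a factorizing source can be coded without rate loss, and we do not treat sources with forbidden configurations.
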